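# Flatness-Aware Langevin Dynamics Matches Bayesian Message Passing in Glassy Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-aware stochastic gradient Langevin dynamics (fSGLD) evaluates each gradient at randomly perturbed weights. Its known guarantees take exponential time and do not show that the perturbation improves learning. We study nonconvex least squares with Gaussian polynomial features of arbitrary degree, with sample size proportional to the dimension. We prove that fSGLD with a decreasing perturbation scale reaches the test error predicted for Bayes-optimal approximate message passing, in polynomial time and from every initial point. When the labels are noisy and the model has no first-order phase transition, no estimator has smaller error, whatever its computational cost. We also give instances on which fSGLD learns to arbitrary accuracy, while the unperturbed Langevin diffusion can be trapped for exponential time at every temperature, even with quadratically more samples per parameter.

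## 1 Introduction

Flat minima are credited with two advantages. They are thought to generalize better (Hochreiter & Schmidhuber, 1997; Foret et al., 2021), and to be easier to reach in rough landscapes (Baldassi et al., 2016; Chaudhari et al., 2017). Bruno et al. (2026) proposed fSGLD to combine a bias toward such minima with the global exploration of Langevin dynamics. They bound its distance to a flatness-biased Gibbs measure. As in the classical analysis of SGLD (Raginsky et al., 2017), the constants are exponential in the dimension $d$ and the inverse temperature $\beta$, and the bounds concern the training objective. This leaves the motivating question open: *does the flatness bias let Langevin dynamics learn better in polynomial time, and how much better?*

Glassy inference problems are a natural test, because they have a sharp benchmark in Bayes-optimal approximate message passing (AMP). Statistical physics predicts that gradient descent and Langevin dynamics fall strictly short of AMP (Sarao Mannelli et al., 2019; 2020). Simulations suggest that coupling replicas, which favors flat regions, can close the gap (Angelini & Ricci-Tersenghi, 2023). Rigorous results on smoothing identify the correct power of $d$ in certain problems (Anandkumar et al., 2017; Damian et al., 2023), but not the sharp threshold or the optimal error.

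We close the gap for a standard family of such problems, least squares with Gaussian polynomial features (Fyodorov, 2019; Kamali & Urbani, 2023; Montanari & Subag, 2023).

- With finitely many decreasing perturbation scales, fSGLD attains the error of the AMP fixed point from any initial point (Theorem 3.4). The number of single-sample steps can be $d^{2+\tau}$ for any $\tau>0$.
- With noisy labels and no first-order transition, this is the Bayes error (Theorem 3.5).
- Without the perturbation, no choice of temperature gives such a guarantee (Theorem 3.8).

To our knowledge, this is the first proof that a flatness-seeking gradient method attains the exact Bayes error in a nonconvex problem with proportionally many samples.

## 2 Problem Setting and Annealed fSGLD

**Notation.** We write $\bar\theta=\theta/|\theta|$ and $\mathbb S_q=\{x\in\mathbb R^d:|x|^2=q\}$. A point of a sphere is *$\delta$-stationary* for a function if the Riemannian gradient has norm at most $\delta$ and the Riemannian Hessian is at least $-\delta I$. Limits are taken as $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. "With high probability" (w.h.p.) means with probability tending to one, and a random $o(1)$ tends to zero in probability. Constants $c,C$ do not depend on $d$.

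### 2.1 The Learning Problem

Fix a polynomial $\kappa(t)=\sum_{k\ge1}c_kt^k$ with $c_k\ge0$. An input $X=(X^{(k)})_k$ consists of tensors with independent standard Gaussian entries, and the model is
$$f(x,X)=\sum_k\sqrt{c_k}\,\langle X^{(k)},x^{\otimes k}\rangle=:\langle X,\Phi(x)\rangle .$$
Thus $\mathbb E f(x,X)f(x',X)=\kappa(x\cdot x')$. We observe $n$ independent inputs with labels $y_i=f(\theta_\star,X_i)+\sqrt\Delta\,\zeta_i$, where $|\theta_\star|=1$, $\Delta\ge0$ and $\zeta_i\sim\mathcal N(0,1)$. Put $F(x)=(f(x,X_i))_{i\le n}$. The training loss and the test error are
$$L(x)=\frac{|F(x)-y|^2}{2n},\qquad \mathcal E(x)=\mathbb E_X\big(f(x,X)-f(\theta_\star,X)\big)^2=\kappa(1)+\kappa(|x|^2)-2\kappa(x\cdot\theta_\star).$$
We train with normalized weights. The sample losses are $U_i(\theta)=\frac12(f(\bar\theta,X_i)-y_i)^2$, and their average is $u(\theta)=L(\bar\theta)$.

The benchmark is defined by
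$$\bar\alpha(q)=\frac{q\,(\Delta+\kappa(1)-\kappa(q))}{(1-q)\,\kappa'(q)},\qquad q_*=\sup\{q\in[0,1]:\bar\alpha<\alpha\text{ on }(0,q)\},\qquad \mathcal E_*(\alpha)=\kappa(1)-\kappa(q_*).$$
Starting from a small positive value, the recursion
$$\frac{q_{t+1}}{1-q_{t+1}}=\frac{\alpha\kappa'(q_t)}{\Delta+\kappa(1)-\kappa(q_t)}$$
converges to $q_*$. This is the state evolution that the cavity method predicts for Bayes-optimal AMP. Our proofs do not use that interpretation.

### 2.2 The Algorithm

Applied to the normalized weights, fSGLD is the recursion
$$\theta_{k+1}=\theta_k-\lambda\,\nabla_\theta\big[U_{i_k}(\bar\theta+\epsilon_k)\big]\Big|_{\theta=\theta_k}+\sqrt{2\lambda\beta^{-1}}\,\xi_k. \tag{1}$$
Here $i_k$ is a uniform index, $\epsilon_k\sim\mathcal N(0,\sigma^2I_d)$ and $\xi_k\sim\mathcal N(0,I_d)$, all independent. This is SGLD on the smoothed objective $g_\sigma(\theta)=\mathbb E\,u(\bar\theta+\epsilon)$.

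We call $q=1/(1+\sigma^2d)$ the *level* of the perturbation. A *stage* at level $q$ starts from a unit vector, performs a number of steps of (1) drawn uniformly from $\{1,\dots,\lceil\lambda^{-1}\log^8d\rceil\}$, and normalizes the last iterate. *Annealed fSGLD* runs consecutive stages at levels $q_1<\dots<q_S$.

If $\hat\theta$ is the final unit vector, we predict with $\hat x=\sqrt{q_S}\,\hat\theta$. Up to a vanishing error, this is the prediction averaged over the weight perturbation (Lemma B.1).

### 2.3 Why Does the Perturbation Help?

In high dimension, smoothing moves the loss to a smaller sphere:
$$g_\sigma(\theta)=L(\sqrt q\,\bar\theta)+\tfrac12\big(\kappa(1)-\kappa(q)\big)+o(1). \tag{2}$$
Cut $\mathbb S_q$ into *slices* of constant *overlap* $\mu=x\cdot\theta_\star$. Write $\varrho(x)=\sqrt{2L(x)}$, and define the following functions of $(q,\mu)$:
$$p=q-\mu^2,\qquad D=\Delta+\kappa(1)+\kappa(q)-2\kappa(\mu),\qquad A=\sqrt{p\,\kappa'(q)/\alpha},$$
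$$R=\sqrt D-A,\qquad \Lambda=p\Big(\frac{\kappa''(q)}{\kappa'(q)}+\frac{\kappa'(q)}D\Big).$$
An overlap is *regular* at level $q$ if $p>0$, $R>0$ and $\Lambda<1$.

We show that every local minimum of a regular slice has $\varrho\approx R$. Among regular slices, the random landscape therefore behaves like the function $R(q,\cdot)$ of one variable. Other slices can be glassy. The central observation is that the algorithm never needs to visit them: as long as $q<q_*$, every critical point of $R(q,\cdot)$ with $\mu\ge q$ is regular. An energy barrier then keeps the iterates among regular slices as $q$ increases. At the end $\mu\ge q\approx q_*$, which gives test error at most about $\mathcal E_*$.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1 (Model).** The polynomial $\kappa$ has degree at least two. Either $c_1>0$ or $\kappa$ is even. The sample ratio satisfies $\alpha>\bar\alpha(0+)$.

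The last condition is automatic if $c_1>0$. Otherwise it reads $2\alpha c_2>\Delta+\kappa(1)$. For $\alpha<\bar\alpha(0+)$ we have $q_*=0$, and the zero predictor attains $\mathcal E_*$. Remark 3.7 removes the parity condition.

**Assumption 3.2 (Temperature and step size).** For a fixed $\tau_0>0$, every stage uses $d^{1+\tau_0}\le\beta\le d^{1/\tau_0}$ and $\lambda=1/(\beta d\log^3d)$.

The coupling $\sigma=\beta^{-(1+\eta)/4}$ of Bruno et al. (2026) gives $\beta\asymp d^{2/(1+\eta)}$. It is therefore admissible for every $\eta\in(0,1)$.

### 3.2 Local Minima of the Smoothed Objective

**Proposition 3.3.** *Let $\kappa$ have degree at least two. Fix $q\in(0,1)$, $\varepsilon>0$ and a compact set $\mathcal K$ of regular overlaps. There is $\delta>0$ such that the following hold w.h.p., with $R$ evaluated at $(q,x\cdot\theta_\star)$.*

*(a) Every $x\in\mathbb S_q$ satisfies $\varrho(x)\ge R-\varepsilon$.*

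*(b) Every $\delta$-stationary point $x$ of $L$ on $\mathbb S_q$ with overlap in $\mathcal K$ satisfies*
$$|\varrho(x)-R|\le\varepsilon,\qquad|\partial_\mu R|\le\varepsilon,\qquad\partial_\mu^2R\ge-\varepsilon,\qquad|\nabla L(x)-2R\,(\partial_qR)\,x|\le\varepsilon .$$

The proof is in Appendix C.

### 3.3 Test Error of fSGLD

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $\varepsilon>0$. There are levels $0<q_1<\dots<q_S<q_*$ with $q_S\ge q_*-\varepsilon$, depending only on $(\kappa,\Delta,\alpha,\varepsilon)$, such that annealed fSGLD satisfies*
$$|\hat x\cdot\theta_\star|\ge q_S\qquad\text{and}\qquad\mathcal E(\hat x)\le\mathcal E_*(\alpha)+\varepsilon$$
*w.h.p. The initial point is arbitrary and may depend on the data. The total number of steps is $O(\beta d\log^{11}d)$, where $\beta$ is the largest inverse temperature used.*

The next result shows that this error cannot be improved when $q_*$ depends continuously on $\alpha$.

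**Theorem 3.5 (Bayes optimality).** *Let $\kappa$ be as in Assumption 3.1, let $\Delta>0$, and suppose that $\bar\alpha$ is strictly increasing. If $\theta_\star$ is uniform on the sphere, then for every $\alpha>0$ and every predictor $\hat f$ built from the $n$ samples,*
$$\liminf\ \mathbb E\big(\hat f(X)-f(\theta_\star,X)\big)^2\ge\mathcal E_*(\alpha).$$

The hypothesis on $\bar\alpha$ holds whenever $\kappa'(q)/q$ is nonincreasing on $(0,1)$. This covers every kernel of degree two, and every kernel with $c_1\ge\sum_{k\ge3}k(k-2)c_k$.

**Corollary 3.6.** *Consider the setting of Theorem 3.4.*

*(a) Suppose $\Delta=0$, $\alpha>\sup\bar\alpha$ and $\varepsilon$ is small. Then w.h.p. gradient descent on $L$, started at $\hat x$ with a small constant step size, converges linearly to $\theta_\star$ (up to sign if $\kappa$ is even).*

*(b) Suppose every local minimizer of $R(q_S,\cdot)$ in $(q_S,\sqrt{q_S})$ is a global one. Then $g_\sigma(\hat\theta)-\inf g_\sigma=o(1)$ at the final scale $\sigma$. This is always the case for $\kappa(t)=t^2$.*

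Part (b) is a global excess-risk guarantee for the flatness-aware objective in polynomial time. To illustrate (a), take $\kappa(t)=t^2$, where $\sup\bar\alpha=1$. For a version of this model with unconstrained weights, Kamali & Urbani (2023) estimate recovery thresholds of $2.28$ for gradient descent and $1.84$ for small-batch SGD.

**Remark 3.7.** If $c_1=0$ and $\kappa$ is not even, the first stage cannot distinguish $\theta_\star$ from $-\theta_\star$. In that case, run the first stage once, and then run the whole schedule from its output and from the negative of its output. One of the two runs satisfies Theorem 3.4. The better one can be selected with $\lceil\sqrt d\rceil$ held-out samples.

### 3.4 Separation from Unperturbed Langevin Dynamics

Consider the Langevin diffusion on the unit sphere with drift $-\nabla u$ and invariant measure $\pi_\beta\propto e^{-\beta u}$.

**Theorem 3.8.** *There are absolute constants $c,\gamma_0>0$ with the following property. Let $\kappa(t)=\gamma t+t^5$ with $0<\gamma<\gamma_0$, let $\Delta=0$, and let*
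$$6\gamma^{-3/4}<\alpha\le c\,\gamma^{-3/2}.$$
*Then $\mathcal E_*(\alpha)=0$. However, there are $0<m\le\alpha^{-1/6}$ and $c'>0$ such that, for every sequence $\beta\ge1$, the diffusion started from $\pi_\beta(\,\cdot\mid|\theta\cdot\theta_\star|\le m)$ satisfies $|\theta_t\cdot\theta_\star|\le2m$ for all $t\le e^{c'd}$, w.h.p.*

By Theorem 3.4, fSGLD learns to any fixed accuracy from the same initial distribution.

## 4 Related Work and Discussions

**Finding Flat Minima.** Ahn et al. (2024) bound the cost of reaching locally flat minima. Gatmiry et al. (2024) prove global convergence of sharpness minimization for certain two-layer networks with linearly independent inputs. These works, like Bruno et al. (2026), use small noise and describe its effect through the Hessian trace. In our regime $\sigma^2d$ is of order one, so we analyze $g_\sigma$ itself.

**Smoothing in High-Dimensional Inference.** Smoothing improves the power of $d$ required in tensor PCA and single-index models (Anandkumar et al., 2017; Biroli et al., 2020; Damian et al., 2023). Wei et al. (2026) and Das & Schramm (2026) obtain related gains by averaging Langevin iterates. We instead determine the limiting error at each fixed ratio $n/d$. Other optimization routes to Bayes-optimal error use objectives designed for the purpose, such as optimized M-estimators (Advani & Ganguli, 2016) or the TAP free energy (Celentano et al., 2023). Here the loss is the square loss, and the model parameters enter the algorithm only through its schedule.

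**Random Landscapes.** Moving outward through concentric spheres is the idea of Subag (2021). Montanari & Subag (2023) apply it to the present model without a teacher. At $\mu=0$, our $R$ and the function $\Psi$ of Appendix C correspond to their replica-symmetric energy and spectral-edge formula. Fyodorov (2019) studies the planted model by the replica method. Controlling low-temperature dynamics through approximate critical points follows Sellke (2024) and Huang & Sellke (2023). Montanari & Saeed (2026) and Maillard et al. (2026) study trivialization of empirical risk landscapes with Gaussian vector inputs. The new ingredients here are the slice-wise rigidity of the planted landscape, the fact that its range of validity extends all the way to $q_*$, and the barrier argument through discontinuous jumps of the overlap.

**Proof Techniques.** We use the saddle-escape coupling of Jin et al. (2021), the area argument of Deshpande & Montanari (2014), and a free-energy barrier in the style of Ben Arous et al. (2020).

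## 5 Conclusion and Limitations

In Gaussian polynomial regression, a decreasing flatness bias takes Langevin dynamics to the message-passing error in polynomial time. Adjusting the temperature of the unperturbed diffusion to any fixed value does not.

**Limitations and Future Directions.** The proof uses Gaussian features and a single teacher vector. By isotropy, smoothing acts as shrinkage of the normalized weights, and we do not claim that (2) describes neural networks. The number of stages is independent of $d$, but we do not bound it explicitly. When $\bar\alpha$ is not monotone, we do not prove that $\mathcal E_*$ is optimal among efficient algorithms. Theorem 3.8 concerns the diffusion from a conditioned equilibrium start, not from a uniform one.

## A Appendix Roadmap

- Appendix B proves (2) and analyzes one stage of the algorithm.
- Appendix C proves Proposition 3.3.
- Appendix D proves Theorem 3.4, Corollary 3.6 and Remark 3.7.
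- Appendices E and F prove Theorems 3.5 and 3.8.

## B Smoothing and a Single Stage

Derivatives are measured in operator norm throughout.

**Lemma B.1.** *Fix a level $q\in(0,1)$. The following hold w.h.p.*

*(a) We have $|y|\le C\sqrt n$. The functions $n^{-1/2}F$ and $L$, and their derivatives up to order four, are bounded by $C$ on $\{|x|\le2\}$.*

*(b) On $\{\frac12\le|\theta|\le2\}$, the function $g_\sigma$ and its derivatives up to order three are bounded by $C$. There the stochastic gradient in (1) has second moment at most $Cd$.*

*(c) The approximation (2) holds in $C^2(\mathbb S_1)$.*

*Moreover, $\mathbb E_\epsilon f(\overline{\omega+\epsilon},X)-f(\sqrt q\,\omega,X)\to0$ in $L^2(X)$, uniformly over unit vectors $\omega$.*

*Proof.* (a) By a net argument, the Gaussian tensor $(X_i^{(k)})_{i\le n}$ has injective norm at most $C_k(\sqrt n+\sqrt d)$ w.h.p. The bounds on $F$ and $L$ follow.

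(b) By (a), $\|\nabla^ju(\theta)\|\le C|\theta|^{-j}$. Anderson's inequality gives $\mathbb E|\bar\theta+\epsilon|^{-j}\le\mathbb E|\epsilon|^{-j}\le C$ for $j\le3$, which bounds the derivatives of $g_\sigma$. Each row of the Jacobian of $F$ has norm at most $C\sqrt n$. Hence $\frac1n\sum_i(F_i-y_i)^2|\nabla F_i|^2\le Cn$ on $\mathbb S_1$, which bounds the second moment.

(c) Fix a unit vector $\omega$. Put $x=\sqrt q\,\omega$, $w=\overline{\omega+\epsilon}$ and $\phi=\Phi(w)-\Phi(x)$, and let $w',\phi'$ be independent copies. Both $w\cdot x$ and $w\cdot w'$ equal $q+O(d^{-1/2})$ in $L^2$. Therefore $\Sigma=\mathbb E\phi\phi^\top$ satisfies
$$\operatorname{tr}\Sigma\to\kappa(1)-\kappa(q),\qquad|\mathbb E\phi|^4\le\|\Sigma\|_F^2=\mathbb E\langle\phi,\phi'\rangle^2=O(1/d).$$
This proves the last assertion of the lemma. Next,
$$g_\sigma(\omega)-L(x)=\frac1n\sum_i(F_i(x)-y_i)\langle X_i,\mathbb E\phi\rangle+\frac1{2n}\sum_iX_i^\top\Sigma X_i .$$
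Fix $t>0$. By Bernstein's inequality, outside probability $e^{-c(t)d^{3/2}}$ we have
$$\frac1n\sum_i\langle X_i,\mathbb E\phi\rangle^2\le t^2,\qquad\Big|\frac1n\sum_iX_i^\top\Sigma X_i-\operatorname{tr}\Sigma\Big|\le t .$$
A union bound over a $t$-net, with (a) and (b), gives (2) uniformly. Third derivatives are bounded, so interpolation along geodesics gives convergence in $C^2$. ∎

**Lemma B.2.** *Fix $q\in(0,1)$ and $\delta>0$, and let Assumption 3.2 hold. Run a stage at level $q$ from any unit vector, and put $x_k=\sqrt q\,\bar\theta_k$. Then w.h.p.:*

*(a) $|x_{k+1}-x_k|\le\delta$ and $L(x_k)\le L(x_0)+\delta$ throughout the stage;*

*(b) the last $x_k$ is $\delta$-stationary for $L$ on $\mathbb S_q$.*

*Proof.* Condition on data satisfying Lemma B.1. Multiply each $U_i(\bar\theta+\epsilon)$ by a smooth function of $|\theta|$ that equals one on $[\frac34,\frac32]$ and vanishes outside $[\frac12,2]$. Call the resulting mean objective $g$. The bounds of Lemma B.1(b) are now global. Put $N=\lceil\lambda^{-1}\log^8d\rceil$ and consider $2N$ steps.

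*Descent.* Write $\theta_{k+1}=\theta_k-\lambda\nabla g(\theta_k)+M_k$. The $M_k$ are martingale differences with
$$\mathbb E|M_k|^2\le C\lambda^2d+2\lambda d/\beta\le3\lambda d^{-\tau_0}.$$
By the inequalities of Doob and Markov, w.h.p. all partial sums of
$$M_k,\qquad|M_k|^2,\qquad\nabla g(\theta_k)\cdot M_k,\qquad\mathbf 1_{|\theta_k|\le2}\,\theta_k\cdot M_k$$
have norm at most $d^{-\tau_0/3}$. On this event, Taylor's formula gives
$$g(\theta_k)+\frac\lambda2\sum_{j<k}|\nabla g(\theta_j)|^2\le g(\theta_0)+Cd^{-\tau_0/3}. \tag{3}$$
Near the unit sphere $\theta\cdot\nabla g(\theta)=0$, so also $|\theta_k|=1+o(1)$ for all $k$. The cutoff is therefore never active. Part (a) follows from (3) and Lemma B.1(c).

*Most times are quiet.* Fix $\delta'>0$. By (3), only $O(1/\lambda)=o(N)$ indices have $|\nabla g(\theta_k)|>\delta'$.

Put $T=K\log d$, with a constant $K$ chosen below, and let $N_0=\lceil T/\lambda\rceil$ and $s=\log^{-2}d$. Call $k\le N$ *mobile* if $|\theta_j-\theta_k|\ge s$ for some $j\in[k,k+N_0]$. On the event above, Cauchy–Schwarz shows that a mobile index satisfies
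$$\lambda\sum_{k\le j<k+N_0}|\nabla g(\theta_j)|^2\ge\frac{s^2}{5T}.$$
By (3), there are at most $CN_0T/s^2=O(\lambda^{-1}\log^6d)=o(N)$ mobile indices.

We claim that if $\nabla^2g(\theta_k)$ has an eigenvalue below $-\delta'$, then $k$ is mobile with conditional probability at least $1/3$. The uniformly chosen last index then has such an eigenvalue with probability $o(1)$. For a scale-invariant function, the Euclidean Hessian restricted to the tangent space of the unit sphere is the Riemannian Hessian. So the claim and Lemma B.1(c) give (b).

*Proof of the claim.* Take $k=0$ and let $\hat g_j$ be the stochastic gradients. The process $Z_j=\theta_j+\lambda\sum_{i<j}(\hat g_i-\nabla g(\theta_i))$ satisfies
$$Z_{j+1}=Z_j-\lambda\nabla g(\theta_j)+\sqrt{2\lambda/\beta}\,\xi_j,\qquad\mathbb E\max_{j\le N_0}|Z_j-\theta_j|^2\le C\lambda Td=o(s^2).$$
Let $\tilde\theta$ be the chain with exact gradients. By the chain rule, the relative entropy of the law of $(Z_j)_{j\le N_0}$ with respect to that of $(\tilde\theta_j)_{j\le N_0}$ is at most
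$$\frac{\beta\lambda}4\sum_{j<N_0}\mathbb E|\nabla g(\theta_j)-\nabla g(Z_j)|^2\le C\beta\lambda dT^2=o(1).$$
It thus suffices to show that $\tilde\theta$ leaves the ball of radius $2s$ around $\theta_0$ with probability at least $3/8$.

Let $-\gamma<-\delta'$ be the least eigenvalue of $H=\nabla^2g(\theta_0)$, with unit eigenvector $v$. Run a second chain with noises $\xi_j+v/(2\sqrt{N_0})$. The two laws are within $1/4$ in total variation. If both chains stay in the ball, their difference obeys
$$w_{j+1}=(I-\lambda H+\lambda E_j)w_j+bv,\qquad\|E_j\|\le Cs,\qquad b=\sqrt{\lambda/(2\beta N_0)} .$$
For $E_j=0$ the solution is $w_j^0=b\,\frac{(1+\lambda\gamma)^j-1}{\lambda\gamma}\,v$. We have $\|I-\lambda H\|=1+\lambda\gamma$ and $(1+\lambda\gamma)^{j-i}|w_i^0|\le|w_j^0|$. Induction therefore gives $|w_j-w_j^0|\le CsT|w_j^0|\le\frac12|w_j^0|$.

Since $\beta$ is polynomial in $d$, we have $|w_{N_0}^0|\ge1$ for large $K$. This contradicts $|w_{N_0}|\le4s$. So at least one chain leaves the ball, and each does so with probability at least $3/8$. ∎

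## C Proof of Proposition 3.3

Write $\kappa'$ and $\kappa''$ for the derivatives at $q$. Both are positive. For $a,\varrho>0$ define
$$\Psi(a,\varrho)=\frac{\kappa'}{\alpha a}-\frac{\kappa'}{\varrho+a}+\frac{\kappa''a}{\kappa'} .$$
Differentiation gives
$$\partial_qR=-\tfrac12\Psi(A,R),\qquad-\frac{\alpha a^2}{\kappa'}\,\partial_a\Psi=1-\frac{\alpha a^2}{(\varrho+a)^2}-\frac{\alpha\kappa''a^2}{\kappa'^2}. \tag{4}$$
The last expression decreases in $a$, increases in $\varrho$, and equals $1-\Lambda$ at $(A,R)$. Hence $\Psi(\cdot,\varrho)$ decreases up to a unique minimizer $a_e(\varrho)$ and then increases. At a regular overlap, $A<a_e(R)$.

### C.1 The Lower Bound

The next lemma is Gordon's inequality (1985, Theorem 1.4) combined with Gaussian concentration.

**Lemma C.1.** *Let $Y(x,w)$ be a continuous centered Gaussian process with bounded variance. Let $x$ range over a sphere of radius $b$ in dimension at most $d$, and $w$ over the unit sphere of $\mathbb R^n$. Suppose that*
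$$\mathbb E\big(Y(x,w)-Y(x',w')\big)^2\le a_1^2|w-w'|^2+a_2^2|x-x'|^2,$$
*with equality when $x=x'$. Then, for large $n$ and outside probability $e^{-c\varepsilon^2n}$,*
$$\min_x\max_wY\ge a_1\sqrt n-a_2b\sqrt d-\varepsilon\sqrt n .$$

Apply this to $Y=w\cdot(F(x)-y)$ on a slice. Since $|\kappa'(t)|\le\kappa'(q)$ for $|t|\le q$, the squared increment is
$$D|w-w'|^2+2(w\cdot w')\big(\kappa(q)-\kappa(x\cdot x')\big)\le D|w-w'|^2+\kappa'|x-x'|^2 .$$
Thus $\varrho\ge R-o(1)$ on the slice. A finite grid of slices and Lemma B.1(a) prove Proposition 3.3(a).

### C.2 Rigidity of a Regular Slice

For $x$ in a slice, put $x_\perp=x-\mu\theta_\star$ and $\ell(x)=-\nabla L(x)\cdot x_\perp/p$. The Riemannian Hessian on the slice is $\mathcal H=\mathcal H_0+\ell I$, where $\mathcal H_0$ is the restriction of $\nabla^2L$ to the tangent space. This space has dimension $d'=d-2$.

**Lemma C.2.** *Let $\mathcal K$ be a compact set of regular overlaps. There is $c>0$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every point with overlap in $\mathcal K$ that is $\delta$-stationary on its own slice satisfies*
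$$|\varrho-R|\le\varepsilon,\qquad|\ell-R\Psi(A,R)|\le\varepsilon,\qquad\mathcal H\succeq cI .$$

*Proof.* We treat a single slice, with
$$c=\tfrac14R\big(\Psi(A,R)-\min_a\Psi(a,R)\big)>0 .$$
This constant is continuous in $\mu$. By Lemma B.1(a), an approximately stationary point of a nearby slice is close to an approximately stationary point of this one. Compactness then gives the lemma, with a smaller $c$.

*Step 1: the law at a fixed point.* The residual $r=F(x)-y$ has law $\mathcal N(0,DI_n)$. Let $\dot r$ be the derivative of $F$ along $x_\perp$, and let $J$ be the $n\times d'$ Jacobian of $F$ in the tangent directions. Differentiating the covariance $\kappa(x\cdot x')$ gives
$$\mathbb E\,r_i\dot r_i=\kappa'p,\qquad\mathbb E\,\dot r_i^2=\kappa'p+\kappa''p^2 .$$
It also shows that $(r,\dot r)$, $J$ and the tangential second derivatives of $F$ are independent, and that $J$ has independent $\mathcal N(0,\kappa')$ entries. The gradient on the slice is $J^\top r/n$, and
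$$\mathcal H_0=J^\top J/n+\varrho W,\qquad\ell=-r\cdot\dot r/(np).$$
Here $W$ is a GOE matrix with off-diagonal variance $\kappa''/n$, independent of $(r,\dot r,J)$. Put
$$\chi=\frac{\alpha A}{\kappa'\varrho},\qquad z=\chi\ell+\frac{\alpha A\varrho}D,\qquad s^2=1+\frac{p\kappa''}{\kappa'}-\frac{p\kappa'}D\ge1-\Lambda>0 .$$
Given $r$, the variable $z$ has law $\mathcal N(0,\alpha s^2/n)$. So $(\varrho,\ell)$ satisfies a large deviation upper bound at speed $d$ with rate
$$\mathcal I(\varrho,\ell)=\alpha I(\varrho^2/D)+\frac{z^2}{2s^2},\qquad I(t)=\tfrac12(t-1-\log t).$$

*Step 2: the spectrum.* Independent Wishart and GOE matrices are asymptotically free (Anderson et al., 2010, Chapter 5). Hence the spectral distribution of $\mathcal H_0$ converges to the law $\nu_\varrho$ with $R$-transform
$$\zeta\mapsto\frac{\kappa'}{1-\kappa'\zeta/\alpha}+\frac{\kappa''\varrho^2}\alpha\,\zeta .$$
The convergence is uniform over the slice. Indeed, let $\varphi$ be Lipschitz. On $\{\|J\|\le C\sqrt n\}$ and for $\varrho\le C$, the Hoffman–Wielandt inequality makes $\frac1{d'}\operatorname{tr}\varphi(\mathcal H_0)$ a $C/d$-Lipschitz function of the standardized entries of $(J,W)$. Its Lipschitz extension deviates by $t$ with probability at most $2e^{-c't^2d^2}$. A union bound over a net of constant mesh and Lemma B.1(a) give uniformity.

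Let $-\ell_e(\varrho)$ be the minimum of the support of $\nu_\varrho$. For $\ell>\ell_e$ put $a(\ell)=\frac{\kappa'\varrho}\alpha\int\frac{d\nu_\varrho(t)}{t+\ell}$. The $R$-transform identity reads $\ell=\varrho\Psi(a(\ell),\varrho)$. It holds for large $\ell$, and then for all $\ell>\ell_e$ by analyticity. Since $a(\ell)$ is decreasing, it lies on the decreasing branch of $\Psi$, that is, $a(\ell)\le a_e(\varrho)$. Define
$$\Gamma(a)=\frac{\alpha a\ell}{\kappa'\varrho}-1-\log\frac{\alpha a}{\kappa'\varrho}+\alpha\log\Big(1+\frac a\varrho\Big)-\frac{\alpha\kappa''a^2}{2\kappa'^2}.$$
Then $\Gamma'(a)=\frac\alpha{\kappa'\varrho}(\ell-\varrho\Psi(a,\varrho))$, so $a(\ell)$ minimizes $\Gamma$ on $(0,a_e]$. The functions $\Gamma(a(\ell))$ and $\int\log(t+\ell)\,d\nu_\varrho$ have the same derivative in $\ell$, and their difference vanishes at infinity. They are therefore equal, and
$$\int\log(t+\ell)\,d\nu_\varrho(t)\le\Gamma(A)\qquad\text{if }\ell\ge\ell_e(\varrho)\text{ and }A\le a_e(\varrho). \tag{5}$$
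The endpoint $\ell=\ell_e$ follows by monotonicity.

*Step 3: a volume bound.* Choose $\varepsilon_0\in(0,R)$ so that $A<a_e(\varrho)$ for all $\varrho\ge R-\varepsilon_0$. By Section C.1 and Lemma B.1(a), w.h.p. every point of the slice has $(\varrho,\ell)$ in the compact set $Q=[R-\varepsilon_0,C]\times[-C,C]$.

Fix $(\varrho_0,\ell_0)\in Q$ and a small $\tau>0$. Suppose that some $\tau^4$-stationary point $x$ has $(\varrho,\ell)$ within $\tau^2$ of $(\varrho_0,\ell_0)$. If $\ell_0<\ell_e(\varrho_0)$, Step 2 rules this out w.h.p. for small $\tau$. So assume $\ell_0\ge\ell_e(\varrho_0)$.

Let $V$ be the volume of the set of points of the slice whose gradient has norm at most $\tau^3(1+C\tau)$ and whose $(\varrho,\ell)$ is within $C\tau^2$ of $(\varrho_0,\ell_0)$. Let $V_0$ be the volume of a ball of radius $\tau^3$ in $\mathbb R^{d'}$.

Near $x$, write the slice as a graph over its tangent space. On the ellipsoid $\{w:|(|\mathcal H|+\tau I)w|\le\tau^3\}$ we have $|w|\le\tau^2$. The gradient at the point above $w$ has norm at most $\tau^4+|\mathcal Hw|+C|w|^2$. So all these points are counted in $V$, and Step 2 gives
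$$\frac1d\log\frac V{V_0}\ge-\frac1d\log\det(|\mathcal H|+\tau I)\ge-\int\log(t+\ell_0+\tau)\,d\nu_{\varrho_0}(t)-C\tau-o(1).$$

On the other hand, the slice has volume $(2\pi ep/d')^{d'/2}e^{o(d)}$. Given $(r,\dot r)$, the gradient at a fixed point has density at most $(n/(2\pi\kappa'\varrho^2))^{d'/2}$. Since $\chi^2=\alpha p/(\kappa'\varrho^2)$, Fubini's theorem gives
$$\frac1d\log\frac{\mathbb EV}{V_0}\le\frac12+\log\chi-\mathcal I+C\tau+o(1),$$
with $\chi$ and $\mathcal I$ evaluated at $(\varrho_0,\ell_0)$.

By Markov's inequality and (5), such a point $x$ is excluded w.h.p. for small $\tau$ whenever the following quantity is negative at $(\varrho_0,\ell_0)$:
$$\frac12+\log\chi+\Gamma(A)-\mathcal I=-\alpha I\Big(\frac{(\varrho+A)^2}D\Big)-\frac{(z-s^2)^2}{2s^2}. \tag{6}$$
To check (6), substitute $\alpha A^2=p\kappa'$ and complete the square in $z$. The right side is negative unless $\varrho=R$ and $z=s^2$. These two equations say exactly that $(\varrho,\ell)=(R,R\Psi(A,R))$.

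*Step 4: the exceptional pair.* At this pair, suppose also that $\lambda_{\min}(\mathcal H(x))\le c$. We may then add the condition $\lambda_{\min}(\mathcal H)\le2c$ to the definition of $V$ without losing the lower bound on $V$. We show that this multiplies the bound on $\mathbb EV$ by $e^{-c'd}$, with $c'>0$ independent of $\tau$.

Let $J'$ be the projection of $J$ onto $r^\perp$. Given $(r,\dot r)$, the pair $(J',W)$ is independent of the gradient. For a unit tangent vector $v$ and any $t>0$,
$$v^\top\mathcal H_0v\ge-t^2+\frac1{\sqrt n}\max_{|w|=1,\ w\perp r}\big(2t\,w^\top J'v+\sqrt n\,\varrho\,v^\top Wv\big).$$
The process in parentheses satisfies Lemma C.1, in dimension $n-1$, with $a_1^2=4t^2\kappa'$ and $a_2^2=4(t^2\kappa'+\kappa''\varrho^2)$. Outside probability $e^{-c'd}$ we get
$$\lambda_{\min}(\mathcal H_0)\ge2t\sqrt{\kappa'}-t^2-2\sqrt{(t^2\kappa'+\kappa''\varrho^2)/\alpha}-c .$$
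Take $a=a_e(\varrho)$ and $t=\sqrt{\kappa'}\varrho/(\varrho+a)$, and use $2\sqrt b\le\frac{\kappa'\varrho}{\alpha a}+\frac{\alpha a}{\kappa'\varrho}b$. The right side is then at least $-\varrho\min_a\Psi(a,\varrho)-c$. Hence $\lambda_{\min}(\mathcal H)\ge3c-C\tau^2>2c$, as required.

Since (6) vanishes at the exceptional pair, the extra factor excludes such points w.h.p. Finally, cover the part of $Q$ outside a small neighborhood of that pair by finitely many neighborhoods from Step 3. Take $\delta$ to be the least of the values $\tau^4$ used. ∎

### C.3 The Direction of the Teacher

We now prove Proposition 3.3(b). Let $x$ be $\delta$-stationary on $\mathbb S_q$, with overlap $\mu\in\mathcal K$. Then $x$ is $C\delta$-stationary on its slice, and $|\nabla L(x)+\ell x|\le C\delta$. Lemma C.2 and (4) give the first and last assertions.

Use the coordinates $t\theta_\star+\sqrt{q-t^2}\,\omega$, where $\omega\perp\theta_\star$ is a unit vector. By Lemma C.2, the Hessian in $\omega$ is uniformly positive on a neighborhood of $x$ of fixed size. The implicit function theorem gives a curve of local minimizers $\omega(t)$ for $|t-\mu|\le h$, passing within $C\delta$ of $x$. Here $h>0$ does not depend on $d$ or on small $\delta$.

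Let $\varphi(t)$ be the loss along this curve. Then $|\varphi'''|\le C$. The curve has bounded speed and acceleration, so stationarity of $x$ gives $|\varphi'(\mu)|\le C\delta$ and $\varphi''(\mu)\ge-C\delta$.

Apply Lemma C.2 to the points of the curve, using a slightly larger compact set. It gives $\varphi=R^2/2+o(1)$ uniformly for $|t-\mu|\le h$. By interpolation, the first two derivatives also agree up to $o(1)$. Since $R$ is bounded below, the two remaining assertions follow. ∎

## D Proof of Theorem 3.4

### D.1 Critical Points Below the Benchmark Are Regular

**Lemma D.1.** *Let $0<q<q_*$.*

*(a) On $[q,\sqrt q]$, the function $\Lambda(q,\cdot)$ is nonincreasing and $R(q,\cdot)$ is positive.*

*(b) Every critical point of $R(q,\cdot)$ in $[q,\sqrt q)$ is regular and exceeds $q$.*

*(c) For almost every $q$, these critical points are nondegenerate and finite in number. We call such levels generic.*

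*Proof.* (a) We show that $D/p$ is nondecreasing. Since $D=\Delta+\sum_kc_k(1+q^k-2\mu^k)$, it suffices to check that
$$\mu(1+q^k-2\mu^k)\ge k\mu^{k-1}(q-\mu^2).$$
For $k=1$ the difference of the two sides is $(\mu-q)(1-\mu)\ge0$. For $k\ge2$, convexity of $t^{k/2}$ gives
$$1+q^k-2\mu^k\ge2(q^{k/2}-\mu^k)\ge k\mu^{k-2}(q-\mu^2).$$
Hence $\Lambda$ and $A^2/D$ are nonincreasing. At $\mu=q$ we have $A^2/D=q^2/(\alpha\bar\alpha(q))$. This is less than one, because $\alpha>\bar\alpha(q)\ge q$ by convexity of $\kappa$. So $R>0$.

(b) We have
$$\partial_\mu R=\frac{\mu A}p\big(1-\sqrt G\big),\qquad G(q,\mu)=\frac{\alpha\,\kappa'(\mu)^2\,p}{\mu^2\,\kappa'(q)\,D}.$$
Critical points are the solutions of $G=1$. Since $G(q,q)=\alpha/\bar\alpha(q)>1$, the overlap $q$ is not one of them.

The functions $t\kappa'(t)$ and $t\kappa''(t)/\kappa'(t)$ are nondecreasing, because the coefficients of $\kappa$ are nonnegative. So for $\mu\ge q$,
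$$\frac\mu2\,\partial_\mu\log G=\frac{\mu\kappa''(\mu)}{\kappa'(\mu)}+\frac{\mu\kappa'(\mu)}D-\frac qp\ \ge\ \frac qp\,(\Lambda-1).$$
If $\Lambda(q,\mu)\ge1$, then $\Lambda\ge1$ on $[q,\mu]$ by (a). Thus $G(q,\mu)\ge G(q,q)>1$, and $\mu$ is not critical.

(c) At critical points, $\partial_q\log G=(1-\Lambda)/p>0$. By the parametric form of Sard's theorem, $1$ is a regular value of $G(q,\cdot)$ for almost every $q$. The critical points form a compact set, since $G\to0$ as $p\to0$. They are therefore finite in number. ∎

### D.2 The First Stage

**Lemma D.2.** *For every sufficiently small $q$ there are $\delta>0$ and a regular overlap $t>q$ such that, w.h.p., every $\delta$-stationary point on $\mathbb S_q$ has $|\mu|\ge t$. If $c_1>0$, it has $\mu\ge t$.*

*Proof.* Suppose $c_1>0$. In $C^2(\mathbb S_1)$,
$$L(\sqrt q\,\omega)=L(0)-\sqrt q\,b\cdot\omega+O(q),\qquad b=\frac{\sqrt{c_1}}n\sum_iy_iX_i^{(1)} .$$
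We have $|b|\le C$ and $b\cdot\theta_\star\to c_1$. For small $q$ and $\delta$, a $\delta$-stationary point has $\omega$ close to $\bar b$. Hence $\mu\ge c\sqrt q$. Also $\Lambda(q,c\sqrt q)\to0$ as $q\to0$.

Suppose $c_1=0$. Then, in $C^2(\mathbb S_1)$,
$$L(\sqrt q\,\omega)=L(0)-q\,\omega^\top Y\omega+O(q^{3/2}), \tag{7}$$
where $Y$ is the symmetric part of $\frac{\sqrt{c_2}}n\sum_iy_iX_i^{(2)}$. Up to $o(1)$ in norm, $Y$ is $c_2\theta_\star\theta_\star^\top$ plus a GOE matrix with spectral edge $2s$, where $s^2=c_2(\Delta+\kappa(1))/(2\alpha)$. Assumption 3.1 says that $c_2>s$. In this case $\lambda_{\max}(Y)\to c_2+s^2/c_2>2s$ (Capitaine et al., 2009).

An $\eta$-stationary point of $-\omega^\top Y\omega$ satisfies $\omega^\top Y\omega\ge\lambda_{\max}(Y)-\eta$, as one sees by writing $Y$ in blocks along $\omega$ and $\omega^\perp$. But $\omega^\top Y\omega\le2s+c_2(\omega\cdot\theta_\star)^2+o(1)$. Hence $|\mu|\ge c\sqrt q$ for small $q$ and $\delta$. Also $\Lambda(q,c\sqrt q)\to1-c^2$ as $q\to0$.

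In both cases $t=c\sqrt q$ works. ∎

### D.3 Propagating the Barrier

*The schedule.* Choose a generic $\bar q\in(0,q_*)$ with $\bar q\ge q_*-\varepsilon$ and $\kappa(\bar q)\ge\kappa(q_*)-\varepsilon$. Choose a generic $q_1<\bar q$ small enough for Lemma D.2.

The pairs $(q,\mu)$ with $q\in[q_1,\bar q]$, $\mu\ge q$ and $G(q,\mu)=1$ form a compact set. By Lemma D.1(b) there is $h_0>0$ such that, for each such pair,
$$t>s\ \text{ and }\ \Lambda(s,t)<1\qquad\text{whenever }q\le s\le\min(q+h_0,\bar q)\ \text{ and }\ \mu-h_0\le t\le\mu. \tag{8}$$
Choose generic *checkpoints* from $q_1$ to $\bar q$, at most $h_0$ apart. Further levels will be inserted between them.

At the pole $\sqrt q\,\theta_\star$, the norm of the Riemannian gradient of $L$ converges to $\sqrt{\kappa'(q)D/\alpha}>0$. By Lemma B.1(a), approximately stationary points of positive overlap therefore have $p\ge p_0>0$, uniformly for $q\in[q_1,\bar q]$. So by Lemma D.1(a), Proposition 3.3(b) applies to every such point whose overlap is at least a given regular $t>q$.

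*The induction.* We prove the following at each checkpoint $q$:

> The output of the stage at level $q$ has overlap within $o(1)$ of a strict local minimizer of $R(q,\cdot)$ in $(q,\sqrt q)$.

At $q_1$ this follows from Lemmas B.2 and D.2, Proposition 3.3(b) and genericity. If $\kappa$ is even, we replace $\theta_\star$ by $-\theta_\star$ when needed, which changes neither the data nor the test error.

Assume the statement at $q$, and let $q'$ be the next checkpoint. There are finitely many possible minimizers $\mu_0$. For each of them, fix $t\in(\mu_0-h_0,\mu_0)$ with
$$b:=R(q,t)-R(q,\mu_0)>0 .$$
Insert equally spaced levels $s_j=q+jh$ up to $q'$. Let $x_j\in\mathbb S_{s_j}$ be the output of the stage at level $s_j$, let $\mu_j$ be its overlap, and put
$$b_j=R(s_j,t)-\varrho(x_j).$$
Then $\mu_0>t$ and $b_0=b+o(1)$.

Suppose that $\mu_j>t$ and that $b_j$ is bounded away from zero. By (8) and Lemma B.2(b), Proposition 3.3(b) applies to $x_j$. The next stage starts at $x_j'=\sqrt{1+h/s_j}\,x_j$, whose overlap exceeds $t$. Write $A_j=A(s_j,\mu_j)$, $A_t=A(s_j,t)$ and $R_t=R(s_j,t)$, and take $\Psi$ at level $s_j$. The formula for $\nabla L$ in Proposition 3.3(b), together with (4), gives
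$$\varrho(x_j')=\varrho(x_j)-\tfrac h2\Psi(A_j,\varrho(x_j))+O(h^2)+o(1),$$
$$R(s_{j+1},t)=R_t-\tfrac h2\Psi(A_t,R_t)+O(h^2).$$
Since $\mu_j>t$ and $t$ is regular, we have $A_j<A_t<a_e(R_t)$. Therefore
$$\Psi(A_j,\varrho(x_j))\ge\Psi(A_j,R_t)-Cb_j\ge\Psi(A_t,R_t)-Cb_j .$$
Combining these relations gives
$$R(s_{j+1},t)-\varrho(x_j')\ge(1-Ch)b_j-Ch^2-o(1). \tag{9}$$
The constants do not depend on $h$ or $j$, because $R$ and $p$ are bounded below on the relevant compact set.

Suppose the right side of (9) is bounded away from zero. By Lemma B.2(a), $\varrho$ stays below $R(s_{j+1},t)$ by a constant throughout the next stage. Proposition 3.3(a) then keeps the overlap out of a fixed neighborhood of $t$. The steps have length $o(1)$, so the overlap cannot cross $t$. Thus
$$\mu_{j+1}>t,\qquad b_{j+1}\ge(1-Ch)b_j-Ch^2-o(1).$$
There are at most $1/h$ inserted levels. All the resulting lower bounds therefore exceed $e^{-2C}b-Ch-o(1)$. Fix $h$ so small that $e^{-2C}b>Ch$ for each of the finitely many minimizers.

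The output at $q'$ then has overlap above $t$. Proposition 3.3(b) and genericity of $q'$ give the induction statement at $q'$.

*Conclusion.* At $q_S=\bar q$ the overlap exceeds $\bar q$ w.h.p. Hence
$$\mathcal E(\hat x)\le\kappa(1)-\kappa(\bar q)\le\mathcal E_*(\alpha)+\varepsilon .$$
The number of stages does not depend on $d$, and each has $O(\beta d\log^{11}d)$ steps. ∎

### D.4 Consequences

*Proof of Corollary 3.6.* (a) Here $q_*=1$, so $|\hat x-\theta_\star|^2\le1-q_S\le\varepsilon$ with the appropriate sign. Since $\bar\alpha(1-)=1$, we have $\alpha>1$. The residual vanishes at $\theta_\star$, so $\nabla^2L(\theta_\star)$ is the sample covariance of $n$ Gaussian vectors with covariance at least $\kappa'(1)I$. It is at least $cI$ w.h.p. By Lemma B.1(a), $L$ is smooth and strongly convex on a fixed ball around $\theta_\star$, which gives linear convergence.

(b) The induction statement and Proposition 3.3 give $L(\hat x)\le\min_{\mathbb S_{q_S}}L+o(1)$. Now apply (2). For $\kappa(t)=t^2$,
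$$G=\frac{2\alpha p}{q\,(\Delta+(1-q)^2+2p)}$$
is strictly decreasing in $|\mu|$. So the even function $R(q,\cdot)$ has a single positive critical point, which is its global minimizer. ∎

*Proof of Remark 3.7.* After the preliminary stage, both $\omega$ and $-\omega$ nearly maximize $\omega^\top Y\omega$, and one of them has positive overlap. By (7) and Lemma B.2(a), this quadratic form stays above $2s$ by a constant during another stage at the small level $q_1$. The overlap therefore keeps its sign. The rest of Section D.3 does not use parity. ∎

## E Proof of Theorem 3.5

Let $\mathsf{mmse}_j$ be the least expected test error achievable from $j$ samples. It is nonincreasing in $j$ and at most $\kappa(1)$. Along any subsequence of dimensions, put $\bar M(a)=\limsup\mathsf{mmse}_{\lfloor ad\rfloor}$. Theorem 3.4 gives $\bar M(a)\le\mathcal E_*(a)$ for $a>\bar\alpha(0+)$. For smaller $a$ this bound is trivial.

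Let $I_j$ be the mutual information between $\theta_\star$ and $j$ samples. The chain rule and the maximal entropy of the Gaussian give
$$I_j\le\frac12\sum_{i<j}\log\big(1+\mathsf{mmse}_i/\Delta\big).$$

Fix a large ratio $b$ and write $q=q_*(b)$. For any $q'<q$, Theorem 3.4 produces from $\lfloor bd\rfloor$ samples a unit vector whose squared overlap with $\theta_\star$ is at least $q'$ w.h.p. For an independent unit vector, this event has probability $(1-q')^{d/2+o(d)}$. Data processing gives $\liminf2I_{\lfloor bd\rfloor}/d\ge-\log(1-q)$. By the reverse Fatou lemma,
$$-\log(1-q)\le\int_0^b\log\big(1+\bar M(a)/\Delta\big)\,da .$$

Integration by parts, with the substitution $a=\bar\alpha(s)$, gives
$$\int_0^b\log\Big(1+\frac{\mathcal E_*(a)}\Delta\Big)da=b\log\Big(1+\frac{\mathcal E_*(b)}\Delta\Big)+\int_0^q\frac{s\,ds}{1-s}.$$
The last integral equals $-q-\log(1-q)$. Subtracting,
$$0\le\int_0^b\log\frac{\Delta+\mathcal E_*(a)}{\Delta+\bar M(a)}\,da\le\frac{b\,\mathcal E_*(b)}\Delta-q .$$
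As $b\to\infty$ we have $q\to1$. The identity $b=\bar\alpha(q)$ then gives $b\,\mathcal E_*(b)/\Delta\to1$. Hence $\bar M=\mathcal E_*$ almost everywhere.

Suppose that $\mathsf{mmse}_n\le\mathcal E_*(\alpha)-c$ along some subsequence. By monotonicity, $\bar M(a)\le\mathcal E_*(\alpha)-c$ for all $a>\alpha$. This is impossible, because $\mathcal E_*$ is continuous when $\bar\alpha$ is strictly increasing. ∎

## F Proof of Theorem 3.8

Since $\gamma+5q^4\ge\gamma^{3/4}q$, we have
$$\bar\alpha(q)\le\frac{6q}{\gamma+5q^4}\le6\gamma^{-3/4}<\alpha .$$
Thus $q_*=1$ and $\mathcal E_*(\alpha)=0$. In the rest of the proof, $c$ and $C$ are absolute constants.

*Step 1: removing the teacher.* By rotation invariance we may take $\theta_\star=\bar z$, with $z\sim\mathcal N(0,I_d)$. Let $F'$ be a copy of $F$ and let $y\sim\mathcal N(0,\kappa(1)I_n)$, with $F'$, $y$ and $z$ independent. By Gaussian conditioning, we can realize the model as
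$$F(x)=F'(x)+\frac{\kappa(\mu)}{\kappa(1)}\big(y-F'(\theta_\star)\big),\qquad\mu=x\cdot\theta_\star .$$
Put $H=F'\cdot\bar y$, $a=|y|/n$ and $B=(|y|^2+|F'-H\bar y|^2)/(2n)$. Then
$$\frac{|F'-y|^2}{2n}=B-aH+\frac{H^2}{2n}.$$
Given $y$, the field $H$ is Gaussian with covariance $\kappa$ and is independent of $B$. On the unit sphere, w.h.p. $\sup|F'|\le C\sqrt n$ and $\sup|H|\le C\sqrt d$. Also $\mathbb E\sup|H|\le C\sqrt d$. Hence, w.h.p., on $\{|\mu|\le2m\}$,
$$|u-(B-aH)|\le\eta:=C(\alpha^{-1}+\gamma m+m^5). \tag{10}$$

*Step 2: two tail bounds.* The measure $\pi_0\propto e^{-\beta(B-aH)}$ is independent of $z$. Averaging over $z$ and using Markov's inequality gives $\pi_0(|\mu|\ge m)\le e^{-dm^2/4}$ w.h.p.

For the second bound, note that $1-t\le2(\kappa(1)-\kappa(t))$ on $[-1,1]$. So the increments of $H(x)\pm h\,z\cdot x$ are dominated by those of $(1+h^2)H(x)$. The expected log-partition function of a centered Gaussian field, with any fixed base measure, is monotone in the increments. This is the smooth form of the Sudakov–Fernique inequality (Chatterjee, 2005). Conditionally on $(y,B)$, it gives
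$$\mathbb E\log\int e^{\pm\beta ah\,z\cdot x}\,d\pi_0(x)\le\beta ah^2\,\mathbb E\sup H\le C\beta a\sqrt d\,h^2 .$$
By Gaussian concentration, this logarithm fluctuates by $O(\beta a)$. Also, w.h.p. $|z|\ge\sqrt d/2$ and $a\sqrt d\ge1/(2\sqrt\alpha)$. Take $h$ to be a small multiple of $m$. Chernoff's bound then gives $\pi_0(|\mu|\ge m)\le2e^{-c\beta m^2/\sqrt\alpha}$ w.h.p.

Combining the two bounds with (10) yields
$$\frac{\pi_\beta(m\le|\mu|\le2m)}{\pi_\beta(|\mu|\le m)}\le4\exp\Big(2\beta\eta-cm^2\big(d+\beta/\sqrt\alpha\big)\Big). \tag{11}$$
Choose $m=m_0\alpha^{-1/6}$ with a small absolute $m_0\le1$. Then $2\eta\le cm^2/\sqrt\alpha$, provided that $\alpha$ is large and $\gamma\alpha^{2/3}$ is small. Both hold under the hypotheses of the theorem. The ratio in (11) is therefore at most $4e^{-cm^2d}$.

*Step 3: escape time.* Let $\varphi$ be a smooth function of $\mu$ with values in $[0,1]$, equal to $0$ for $|\mu|\le m$ and to $1$ for $|\mu|\ge2m$. Let $\mathcal L$ be the generator of the diffusion. Then $\mathcal L\varphi$ is supported in $\{m\le|\mu|\le2m\}$. Since $\beta\ge1$, it is bounded by $C_md$, with $C_m$ depending only on $m$.

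At every time, the law of the diffusion is at most $\pi_\beta/\pi_\beta(|\mu|\le m)$. Let $\tau$ be the first time at which $|\mu|=2m$. Dynkin's formula gives
$$\mathbb P(\tau\le T)\le\mathbb E\varphi(\theta_{\tau\wedge T})\le\int_0^T\mathbb E|\mathcal L\varphi(\theta_t)|\,dt\le4C_md\,T\,e^{-cm^2d}.$$
Taking $T=e^{cm^2d/2}$ completes the proof. ∎
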